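\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dlmax}{{\tt l}_{\max}}

\begin{document}

\title{How to Compute the Scaling Parameter $\alpha$:\\ From Covariance Evolution to Independent Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Amraoui, Montanari and Urbanke for the scaling parameter $\alpha$ of irregular LDPC ensembles on the binary erasure channel. The setting is the standard ensemble with bounded degrees, threshold below one, and a single, strictly positive critical point. We describe the peeling decoder by three functions that count independent uniform labels. The parameter then follows by adding the variances of two of them and subtracting that of the third. The same argument proves the leading-order scaling law in which $\alpha$ appears. The only limit theorems used are classical ones for independent random variables.
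\end{abstract}

\section{Introduction}\label{sec:intro}

We study iterative decoding of the standard ensemble $\mathrm{LDPC}(n,\lambda,\rho)$ on the binary erasure channel (BEC), at erasure probabilities close to the threshold $\epsilon^*$. Background and notation can be found in \cite{RiU}. In \cite{AMRU} it was shown that, for ensembles with a single, strictly positive critical point, the probability of a large decoding failure at $\epsilon=\epsilon^*-z/\sqrt n$ tends to a Gaussian tail $Q(z/\alpha)$. There $\alpha$ is defined through a system of differential equations called \emph{covariance evolution}. The main result of Amraoui, Montanari and Urbanke \cite{AMU} is a closed form for $\alpha$, which makes it practical to optimize degree distributions at finite length.

We know of two routes to this formula. In \cite{AMU}, the variance of the number of erased messages after $\ell$ iterations is computed by summing correlations over pairs of computation trees. One then lets $\ell\to\infty$, exchanges this limit with the limit in $n$, and converts the result into the variance of the number of degree-one check nodes. The proofs of the two limiting steps are omitted there. The variant in \cite{EMU} works with an EXIT-like curve and also requires the message variance. The second route is that of Nozaki, Kasai and Sakaniwa \cite{NKS}, who solve covariance evolution explicitly, by a sequence of inductions over the check degrees. Both routes rely on the scaling law of \cite{AMRU}, whose proof is a separate analysis of the decoder as a Markov chain.

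Our contribution is a direct proof of the scaling law and the formula together. It uses no computation trees, differential equations or martingales, and no result from the papers above. The only moments to be computed are those of a single variable node, a single check node, and a Bernoulli variable.

The starting point is due to Janson and Luczak \cite{JL07}, who analyzed the $k$-core of a random graph by giving its half-edges independent lifetimes and using empirical distribution functions. In \cite{JL08} they obtained the Gaussian critical window for the $k$-core from this process by a martingale limit theorem. We use a bipartite version of their process, with one clock on each side. The additional observation is that the \emph{product} of the two clocks is independent of the graph and the channel, so that its fluctuations can be divided out. The independence of a jump chain and its holding times, and the division of characteristic functions, are classical devices. A separation of the fluctuations due to a random time scale also appears in the work of Darling and Norris on hypergraphs \cite{DN}.

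Section~\ref{sec:scaling} recalls density evolution and states the result. Section~\ref{sec:alpha} derives it from an exact description of the decoder, which is verified in Section~\ref{sec:labels}. We begin with an outline of the computation.

\subsection{Subtracting a Variance}

Let $Z$ be the normalized fluctuation of the number of degree-one check nodes near the critical point. We shall find, for an explicit constant $\kappa$, that
\[
(1+\kappa)D^*-Z\approx\kappa A^*+B^*.
\]
Here $A^*$ is a sum over variable nodes, $B^*$ is a sum over check nodes, and $D^*$ is a centered and normalized binomial variable that comes from the clocks. The two terms on the right are independent, and the two terms on the left are asymptotically independent. The limiting variances therefore satisfy
\[
\sigma_Z^2=\kappa^2\sigma_A^2+\sigma_B^2-(1+\kappa)^2\sigma_D^2 .
\]
The limiting mean of $Z$ is $sz$ for an explicit $s>0$, and $\alpha=\sigma_Z/s$.

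\begin{example}[The $(3,6)$-Regular Ensemble]\rm
For $\lambda(x)=x^2$ and $\rho(x)=x^5$, the expressions of Section~\ref{sec:alpha} give $\kappa=1/2$, $s\approx0.4093$, and
\[
\sigma_Z^2\approx0.1213+0.2953-0.3640=0.0526 .
\]
Hence $\alpha\approx0.560$.
\end{example}

\section{The Scaling Law and Its Parameter}\label{sec:scaling}

\subsection{Density Evolution}

Let $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_j\rho_jx^{j-1}$ be polynomials giving the degree distributions from the edge perspective. Let $L(x)=\int_0^x\lambda/\int_0^1\lambda$, and let $\dlmax$ be the largest variable degree. A graph in the ensemble has $N=nL'(1)$ edges, $N\lambda_i/i$ variable nodes of degree $i$, and $N\rho_j/j$ check nodes of degree $j$. As usual, we take these numbers to be integers. A node of degree $i$ has $i$ \emph{sockets}, and the $N$ variable sockets are matched uniformly at random to the $N$ check sockets. Multiple edges are counted with multiplicity.

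The \emph{peeling} decoder of \cite{LMSSS} deletes the edges of all known variable nodes. It recovers an erased bit whenever that bit is attached to a check node with only one remaining edge. The set of bits that it leaves erased does not depend on the order of these operations \cite{RiU}.

The threshold $\epsilon^*$ is the supremum of those $\epsilon\in[0,1]$ for which $y-1+\rho(1-\epsilon\lambda(y))>0$ for all $y\in(0,1]$. Put
\[
f(y)=y-1+\rho(1-\epsilon^*\lambda(y)).
\]
A \emph{critical point} is a point of $[0,1]$ at which $f=f'=0$. Suppose that $\epsilon^*<1$ and that there is a single critical point $y^*>0$. We have $f\ge0$ on $[0,1]$ and $f(1)=\rho(1-\epsilon^*)>0$. Every zero of $f$ in $(0,1]$ is thus an interior minimum, and so a critical point. Hence $y^*<1$, and \emph{$y^*$ is the only zero of $f$ in $(0,1]$}.

Write $\bar x=1-x$ and
\[
x^*=\epsilon^*\lambda(y^*),\qquad t^*=x^*y^*,\qquad \nu^*=\epsilon^*L(y^*).
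\]
The equations $f(y^*)=f'(y^*)=0$ read
\begin{equation}\label{eq:crit}
y^*=1-\rho(\bar x^*),\qquad \epsilon^*\lambda'(y^*)\rho'(\bar x^*)=1 .
\end{equation}
In particular $\epsilon^*$, $x^*$ and $\rho'(\bar x^*)$ are positive.

\subsection{Waterfall Region}

Fix $\gamma\in(0,1)$. Let $\prob^W_B(n,\epsilon)$ and $\prob^W_b(n,\epsilon)$ be the ensemble averages of the block and bit erasure probabilities, counting only failures that leave at least $n\gamma\nu^*$ bits erased. Let $Q(u)$ be the probability that a standard normal variable exceeds $u$.

\begin{lemma}[Expression for $\alpha$]\label{lem:alpha}\rm
Let $(\lambda,\rho)$ be a pair of polynomial degree distributions with threshold $\epsilon^*<1$ and a single critical point $y^*>0$. Define
\begin{align*}
\hat\lambda&=\lambda(y^{*2})+y^{*2}\lambda'(y^{*2}),\\
\hat\rho&=\rho(\bar x^{*2})+\bar x^{*2}\rho'(\bar x^{*2}),
\end{align*}
and
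\begin{align}
\alpha^2={}&\frac{\rho(\bar x^*)^2-\hat\rho+\rho'(\bar x^*)\bigl(1-2x^*\rho(\bar x^*)\bigr)}{L'(1)\lambda(y^*)^2\rho'(\bar x^*)^2}\nonumber\\
&+\frac{\epsilon^{*2}\bigl(\lambda(y^*)^2-\hat\lambda\bigr)}{L'(1)\lambda(y^*)^2}.\label{eq:alpha}
\end{align}
The right-hand side is strictly positive. Let $\alpha$ be its positive square root. If $\sqrt n(\epsilon^*-\epsilon_n)\to z\in\mathbb R$, then
\[
\prob^W_B(n,\epsilon_n)\to Q\Bigl(\frac z\alpha\Bigr),\qquad
\prob^W_b(n,\epsilon_n)\to\nu^*Q\Bigl(\frac z\alpha\Bigr).
\]
\end{lemma}

Discussion: Equation (\ref{eq:alpha}) is the formula of \cite[Lemma~1]{AMU}. The condition $\epsilon^*<1$ is implicit there, since $\epsilon_n$ must be a probability for $z$ of either sign. It holds whenever the design rate $r$ is positive, because $\epsilon^*\le1-r$ \cite{RiU}. Variable nodes of degree two are allowed, and nothing is assumed about $f''(y^*)$.

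In \cite{AMU}, $\alpha$ is introduced as the constant in a conjectured refinement of the scaling law. That refinement takes $z=\sqrt n(\epsilon^*-\beta n^{-2/3}-\epsilon_n)$ and has a relative error $O(n^{-1/3})$. Such a sequence satisfies $\sqrt n(\epsilon^*-\epsilon_n)\to z$ for any $\beta$, so Lemma~\ref{lem:alpha} identifies this constant. We make no claim about $\beta$ or the error term, which are conjectural in \cite{AMU}. For a form of the refined law in the left-regular, right-Poisson case, see \cite{DM}.

\section{Determination of $\alpha$}\label{sec:alpha}

Throughout, $\sqrt n(\epsilon^*-\epsilon_n)\to z$. We write $O_p(1)$ for ``bounded in probability'', $o_p(1)$ for ``tending to zero in probability'', and whp for ``with probability tending to one''.

\subsection{The Labeled Decoder}

We generate the graph one edge at a time while decoding. Fix an order of the sockets, and draw the erasure pattern. Independently, give all sockets independent uniform \emph{labels} in $(0,1)$. A socket is \emph{free} until it is matched. A variable node is \emph{unknown} if it is erased and all its sockets are free, and \emph{known} otherwise.

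Time runs through $m=N,N-1,\dots,0$, where $m$ is the number of free sockets on each side. At time $m\ge1$, choose a \emph{sender} by the first rule that applies:
\begin{itemize}
\item[(a)] the first free socket of a known variable node;
\item[(b)] the first socket that is the only free socket of its check node;
\item[(c)] the first free variable socket.
\end{itemize}
Match the sender to the free socket with the \emph{largest label} on the opposite side, called the \emph{receiver}. Rules (a) and (b) perform the decoding. Rule (c) serves only to complete the graph.

Let $M$ be the time at which (c) is first used, with $M=0$ if it is never used. Let $R_m$ be the number of check nodes with exactly one free socket at time $m$. The \emph{clocks} $X_m$ and $Y_m$ are the labels of the latest receivers on the check side and on the variable side, respectively, among the sockets already matched at time $m$. Each clock equals $1$ until its side has had a receiver.

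Let $K_a(x)$ be the number of labels below $x$ at check node $a$. On $[0,1]$ define
\begin{align*}
V(y)&=\sum_{w\text{ erased}}\deg(w)\,\ind\{\text{all labels of $w$ are}<y\},\\
C(x)&=\sum_aK_a(x)\,\ind\{K_a(x)\ge2\},\\
U(t)&=\#\{0\le k<N:\ X_kY_k<t\}.
\end{align*}
Let $S(y)$ be defined like $V(y)$, but without the factor $\deg(w)$. The functions $V$, $C$ and $S$ do not depend on the course of the decoding.

\begin{lemma}[Exact Description]\label{lem:exact}\rm\
\begin{itemize}
\item[(i)] The graph is a uniform element of the ensemble, independent of the erasure pattern. The variables $M$ and $R_m$ are functions of the graph and the erasure pattern.
\item[(ii)] The function $U$ is independent of the pair (graph, erasure pattern). It is distributed as $N$ times the empirical distribution function of $N$ independent uniform variables on $(0,1)$.
\item[(iii)] The peeling decoder leaves $S(Y_M)\le M$ bits erased. Further, $R_M=0$ and $M\le V(1)$, and for $M\le m\le V(1)$,
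\begin{equation}\label{eq:exact}
\begin{gathered}
0\le m-V(Y_m)<\dlmax,\qquad U(X_mY_m)=m,\\
R_m=m-C(X_m).
\end{gathered}
\end{equation}
\end{itemize}
\end{lemma}
The proof is given in Section~\ref{sec:labels}.

\subsection{Variance of the Counts}

Put $v(y)=\epsilon^*y\lambda(y)$ and $c(x)=x(1-\rho(\bar x))$, so that $v(y^*)=c(x^*)=t^*$. Define
\begin{gather*}
A(y)=\frac{V(y)-Nv(y)}{\sqrt N},\qquad B(x)=\frac{C(x)-Nc(x)}{\sqrt N},\\
D(t)=\frac{U(t)-Nt}{\sqrt N}.
\end{gather*}

We use Donsker's theorem \cite[Sec.~14]{Bil}. It states that if $H_k$ is the empirical distribution function of $k$ independent variables with a common continuous distribution function $H$ on $[0,1]$, then $G=\sqrt k(H_k-H)$ converges weakly to a process with continuous paths. Consequently
\begin{equation}\label{eq:tight}
\sup|G|=O_p(1),\quad \sup_{|u-u'|\le\eta}|G(u)-G(u')|=o_p(1),
\end{equation}
for any sequence $\eta\to0$.

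Property (\ref{eq:tight}) is preserved by finite linear combinations with $O_p(1)$ coefficients, however the terms depend on each other. It holds for all three of our processes.
\begin{itemize}
\item For $D$, use Lemma~\ref{lem:exact}(ii).
\item For $B$, write $K\ind\{K\ge2\}=\ind\{K\ge2\}+\sum_{k\ge2}\ind\{K\ge k\}$. Here $K_a(x)\ge k$ means that the $k$-th smallest label of $a$ is below $x$. Apply the theorem to these order statistics, one check degree at a time. The centering $\E C(x)=Nc(x)$ follows from the mean computed below.
\item For $A$, condition on the erasure pattern and apply the theorem to the largest labels of the erased nodes of degree $i$, whose distribution function is $y^i$. There are $\epsilon^*N\lambda_i/i+O_p(\sqrt N)$ such nodes, so the change of centering adds a polynomial with $O_p(1)$ coefficients.
\end{itemize}
The last argument also gives $S(y)/n=\epsilon^*L(y)+o_p(1)$, uniformly in $y$.

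Now let $A^*=A(y^*)$, $B^*=B(x^*)$ and $D^*=D(t^*)$. Each is a normalized sum of independent bounded variables, and $A^*$ is independent of $B^*$. A variable node of degree $i$ contributes to $V(y)$ a Bernoulli$(\epsilon_ny^i)$ variable multiplied by $i$. A check node of degree $j$ contributes $K\ind\{K\ge2\}$ to $C(x)$, where $K$ is binomial$(j,x)$. This contribution has mean $jx(1-\bar x^{j-1})$ and second moment $jx(1-\bar x^{j-1})+j(j-1)x^2$.

Sum over the nodes and apply the central limit theorem. The variables $A^*$, $B^*$ and $D^*$ have normal limits, with respective means $-z\sqrt{L'(1)}\,y^*\lambda(y^*)$, $0$ and $0$, and variances
\begin{align}
\sigma_A^2&=t^*+\epsilon^*y^{*2}\lambda'(y^*)-\epsilon^{*2}y^{*2}\hat\lambda,\nonumber\\
\sigma_B^2&=t^*+x^{*2}\bigl(2\rho(\bar x^*)+2\bar x^*\rho'(\bar x^*)-1-\hat\rho\bigr),\label{eq:var}\\
\sigma_D^2&=t^*(1-t^*).\nonumber
\end{align}

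\subsection{Relation Between the Counts and Decoding Failure}

Fix $0<t_0<\min\{t^*,\gamma\nu^*/L'(1)\}$, and let $\mathcal F$ be the event $M\ge t_0N$. Set
\[
\kappa=\frac{x^*\rho'(\bar x^*)}{y^*},\qquad Z=(1+\kappa)D^*-\kappa A^*-B^* .
\]

\begin{lemma}[Failure Criterion]\label{lem:fail}\rm
Under the assumptions of Lemma~\ref{lem:alpha}:
\begin{itemize}
\item[(i)] $\prob^W_B=\prob(\mathcal F)+o(1)$ and $\prob^W_b=\nu^*\prob(\mathcal F)+o(1)$.
\item[(ii)] For every $\eta>0$,
\[
\prob(Z<-\eta)-o(1)\le\prob(\mathcal F)\le\prob(Z\le\eta)+o(1).
\]
\item[(iii)] $Z=Z'+o_p(1)$, where $Z'$ is a function of the graph and the erasure pattern.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We first locate the point at which the decoder stops. By (\ref{eq:exact}), (\ref{eq:tight}) and $R_M=0$, the triple $(t,x,y)=(M/N,X_M,Y_M)$ satisfies
\[
t=v(y)=xy=c(x)
\]
up to errors $o_p(1)$. An exact solution with $t>0$ has $x=\epsilon^*\lambda(y)$ and $f(y)=0$. So $(t^*,x^*,y^*)$ is the only solution in the compact set $[t_0,1]\times[0,1]^2$. It follows that there is a deterministic sequence $\delta_n\to0$, with $\delta_n\ge1/N$, such that whp
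\begin{equation}\label{eq:stop}
\mathcal F\ \Longrightarrow\ |M/N-t^*|\le\delta_n\ \text{ and }\ |Y_M-y^*|\le\delta_n .
\end{equation}
On $\mathcal F$, the number of bits left erased is therefore $S(Y_M)=n(\nu^*+o_p(1))$. Off $\mathcal F$, it is at most $M<n\gamma\nu^*$. This proves (i).

Next we linearize (\ref{eq:exact}). For $t$ near $t^*$, define
\[
y_t=v^{-1}(t),\qquad x_t=t/y_t,\qquad r_1(t)=t-c(x_t).
\]
The function $r_1(t)=x_tf(y_t)$ is smooth and nonnegative, and it vanishes at $t^*$. Let $I$ be the set of integers $m$ with $|m/N-t^*|\le\delta_n$. Since $V(1)/N=\epsilon^*+o_p(1)$ and $\epsilon^*>t^*$, whp all elements of $I$ are below $V(1)$.

In what follows $t=m/N$, and all error terms are uniform over $m\in I$ with $m\ge M$. By (\ref{eq:exact}),
\begin{align*}
v(Y_m)&=t-A(Y_m)/\sqrt N+O(1/N),\\
X_mY_m&=t-D(X_mY_m)/\sqrt N .
\end{align*}
As $v$ is strictly increasing, this gives $Y_m=y^*+o_p(1)$ and then $X_m=x^*+o_p(1)$. By (\ref{eq:tight}), we may replace $A(Y_m)$, $B(X_m)$ and $D(X_mY_m)$ by $A^*$, $B^*$ and $D^*$ at a cost of $o_p(1)$. The mean value theorem and the identity
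\[
Y_m(X_m-x_t)=(X_mY_m-t)-x_t(Y_m-y_t)
\]
now yield
\begin{align*}
\sqrt N(Y_m-y_t)&=-\frac{A^*}{v'(y^*)}+o_p(1),\\
\sqrt N(X_m-x_t)&=\frac1{y^*}\Bigl(\frac{x^*A^*}{v'(y^*)}-D^*\Bigr)+o_p(1).
\end{align*}
From (\ref{eq:crit}) we have $c'(x^*)=y^*(1+\kappa)$ and $v'(y^*)=x^*(1+\kappa)/\kappa$. The last identity in (\ref{eq:exact}) therefore becomes
\begin{align}
\frac{R_m-Nr_1(t)}{\sqrt N}&=-\sqrt N\bigl(c(X_m)-c(x_t)\bigr)-B(X_m)\nonumber\\
&=Z+o_p(1).\label{eq:lin}
\end{align}

We apply (\ref{eq:lin}) at three values of $m$. On $\mathcal F$, take $m=M$, which lies in $I$ whp. Since $R_M=0$ and $r_1\ge0$, we get $Z\le o_p(1)$. Off $\mathcal F$, take $m=\lfloor t^*N\rfloor$, which exceeds $M$ for large $n$. Since $R_m\ge0$ and $Nr_1(t)=O(1)$, we get $Z\ge-o_p(1)$. These two bounds prove (ii).

Finally, take the deterministic value $m=\max I$. By (\ref{eq:stop}), $m\ge M$ whp, whether or not $\mathcal F$ occurs. Let $Z'$ be the left-hand side of (\ref{eq:lin}) at this $m$. Lemma~\ref{lem:exact}(i) then gives (iii).
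\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:alpha}}

By Lemma~\ref{lem:fail}(iii),
\[
Z'-(1+\kappa)D^*=-\kappa A^*-B^*+o_p(1).
\]
By Lemma~\ref{lem:exact}(ii), $Z'$ and $D^*$ are independent. So for real $\theta$,
\[
\E e^{{\rm i}\theta Z'}\;\E e^{-{\rm i}\theta(1+\kappa)D^*}
=\E e^{-{\rm i}\theta\kappa A^*}\;\E e^{-{\rm i}\theta B^*}+o(1).
\]
All factors except the first converge to Gaussian characteristic functions, and these never vanish. Dividing, we obtain $\E e^{{\rm i}\theta Z'}\to\exp({\rm i}\theta sz-\theta^2\sigma_Z^2/2)$, where
\begin{align*}
s&=\sqrt{L'(1)}\,x^*\lambda(y^*)\rho'(\bar x^*)>0,\\
\sigma_Z^2&=\kappa^2\sigma_A^2+\sigma_B^2-(1+\kappa)^2\sigma_D^2 .
\end{align*}
The limit has modulus at most one, so $\sigma_Z^2\ge0$. By L\'evy's continuity theorem, $Z'$, and hence $Z$, converges in law to a normal variable with mean $sz$ and variance $\sigma_Z^2$.

Suppose that $\sigma_Z=0$. By Lemma~\ref{lem:fail}(ii), $\prob(\mathcal F)$ would tend to $0$ at $\epsilon=\epsilon^*-n^{-1/2}$ and to $1$ at $\epsilon'=\epsilon^*+n^{-1/2}$. But $\mathcal F$ depends only on the graph and the erasure pattern. The Cauchy--Schwarz inequality, applied to the likelihood ratio of the two channels, gives
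\[
\prob_{\epsilon'}(\mathcal F)^2\le\prob_\epsilon(\mathcal F)\Bigl(1+\frac{(\epsilon'-\epsilon)^2}{\epsilon(1-\epsilon)}\Bigr)^n=O\bigl(\prob_\epsilon(\mathcal F)\bigr),
\]
a contradiction. Thus $\sigma_Z>0$. Letting $\eta\downarrow0$ in Lemma~\ref{lem:fail}(ii), we find $\prob(\mathcal F)\to Q(sz/\sigma_Z)$. In view of Lemma~\ref{lem:fail}(i), it remains to check that $\sigma_Z^2/s^2$ equals (\ref{eq:alpha}).

Drop the stars and write $p=\rho'(\bar x)$. Then $\kappa=xp/y$, $t=xy$ and $\epsilon\lambda'(y)=1/p$, so (\ref{eq:var}) gives
\begin{align*}
\kappa^2\sigma_A^2/x^2&=p^2x/y+p-p^2\epsilon^2\hat\lambda,\\
\sigma_B^2/x^2&=y/x+2\rho(\bar x)+2\bar xp-1-\hat\rho,\\
(1+\kappa)^2\sigma_D^2/x^2&=y/x+2p+p^2x/y-(y+xp)^2 .
\end{align*}
Add the first two lines and subtract the third. With $y=1-\rho(\bar x)$ and $x=\epsilon\lambda(y)$, the result is
\[
\frac{\sigma_Z^2}{x^2}=\rho(\bar x)^2-\hat\rho+p\bigl(1-2x\rho(\bar x)\bigr)+p^2\epsilon^2\bigl(\lambda(y)^2-\hat\lambda\bigr).
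\]
Division by $s^2/x^2=L'(1)\lambda(y)^2p^2$ gives (\ref{eq:alpha}). \hfill$\blacksquare$

\section{Labels and Clocks}\label{sec:labels}

We now prove Lemma~\ref{lem:exact}.

\subsection{Independence}

We use an elementary property of $m$ independent uniform variables on $(0,u)$. The index of the largest one is uniform. The ratio of the largest one to $u$ is independent of this index and has distribution function $\xi\mapsto\xi^m$. Given the index and the ratio, the other variables are independent and uniform below the largest one.

Let the \emph{history} at time $m$ consist of the erasure pattern, the pairs matched so far, and the labels of the receivers so far. We claim that, given the history, the labels of the free sockets are independent, uniform on $(0,X_m)$ on the check side, and uniform on $(0,Y_m)$ on the variable side. This is true at time $N$. The sender is determined by the history, so discarding it does not change the law of the other labels. Applying the property above to the opposite side completes the induction step.

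At time $m$, number the $m$ candidates for the receiver according to the fixed order of the sockets, and let $J_m$ be the number of the one chosen. Exactly one clock moves in each step. Given the history, the variables
\[
J_m\qquad\text{and}\qquad\xi_m=\frac{X_{m-1}Y_{m-1}}{X_mY_m}
\]
are therefore independent, $J_m$ is uniform on $\{1,\dots,m\}$, and $\xi_m$ has distribution function $\xi^m$. These laws do not depend on the history, and in particular not on which side receives. Hence the erasure pattern and all the $J_m$ and $\xi_m$ are mutually independent.

Rules (a)--(c) do not refer to labels. For a fixed erasure pattern, the sequence $(J_m)$ thus determines the matching. Conversely, the matching determines the successive senders and receivers, and with them $(J_m)$, $M$ and all $R_m$. The $N!$ sequences $(J_m)$ are equally likely, which proves (i). It also follows that $(\xi_m)$ is independent of the pair (graph, erasure pattern).

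Finally, $X_kY_k=\xi_N\xi_{N-1}\cdots\xi_{k+1}$. By the same elementary property, these products, for $k=N-1,\dots,0$, are jointly distributed as $N$ independent uniform variables listed in decreasing order. This proves (ii), and also $U(X_mY_m)=m$ for every $m$.

\subsection{Counting Free Sockets}

A step of type (a) deletes an edge of a known variable node. A step of type (b) recovers a bit from a check node with one remaining edge. So until time $M$ the process is the peeling decoder. At time $M$ neither step is possible, so $R_M=0$ and the unknown nodes are exactly those that the decoder leaves erased. Each of them has a free socket, so there are at most $M$ of them.

Fix $m\ge M$, so that rule (c) has not been used in any completed step. On each side, every free socket has a label below the clock, and every past receiver has a label at least equal to the clock.

An erased variable node cannot send while it is unknown. It therefore becomes known exactly when it first receives. Thus a node is unknown at time $m$ if and only if it is erased and all its labels are below $Y_m$. There are $S(Y_m)$ such nodes, and they have $V(Y_m)$ sockets.

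It follows that $m-V(Y_m)$ is the number of free sockets at known variable nodes. The first $N-V(1)$ steps are of type (a) and bring this number to zero, so $M\le V(1)$. From then on it increases only in a step of type (b). Such a step is taken only when the number is zero, and it raises it to at most $\dlmax-1$. This gives the inequalities in (\ref{eq:exact}).

A check node can send only through its last free socket. If node $a$ has not sent, its free sockets are exactly those with labels below $X_m$, so it has $K_a(X_m)$ of them. If it has sent, it has no free socket, and $K_a(X_m)\le1$ because all its other sockets were receivers. In both cases its contribution to $C(X_m)$ is its number of free sockets if that number is at least two, and zero otherwise. Summing over $a$ gives $C(X_m)=m-R_m$, which completes the proof of (iii). \hfill$\blacksquare$

\end{document}
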